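# Dynamic Mediation Analysis under Time-Varying Causal Orders: Minimax Rates That Depend on the Number of Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual mediation effect measures how much of a treatment effect passes through one of several interacting mediators. We ask how much additional time points help in estimating its time average when the graph among the mediators may change at every stage and its edges may be arbitrarily weak. The model is the nonstationary Markov mediation process of Luo, Shi, Wang, Wu and Li, with $n$ subjects, $T$ stages, $d\ge2$ mediators and equal-variance Gaussian errors. For $T$ at most polynomial in $n$, we show that the minimax error is, up to a factor $n^{o(1)}$,

$$
n^{-1/4}\,T^{-1/(4K_d)}+n^{-1/2},
$$

where $K_d$ is the largest odd integer not exceeding $d(d-1)/2$. This holds for every $d$ when the nonzero edge weights within each stage have bounded ratios, and without that restriction for $d\le3$. For $d\ge4$ with unrestricted ratios, the lower bound still holds, and we prove an upper bound with $2^d-d-1$ in place of $K_d$.

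## 1. Introduction

Mediation analysis attributes part of a treatment effect to intermediate variables. When several mediators affect one another, the contribution of any one of them depends on the directed acyclic graph (DAG) that connects them. This graph is seldom known. In a longitudinal study it also need not stay the same.

Two bodies of work bear on this problem. The first treats a single unknown graph. Equal error variances identify a Gaussian DAG (Peters and Bühlmann, 2014), and it can be recovered if its edges are strong enough (Chen, Drton and Wang, 2019; Gao, Tai and Aragam, 2022). Strieder and Drton (2023) give confidence regions that allow for an uncertain causal order. Zhao (2026) derives minimax interval lengths after causal discovery, including an $n^{-1/4}$ regime under unit noise variances. The second body of work treats many graphs and links them, through a basis expansion in time (Wang and Song, 2025) or through a common order (Chang and Taskin, 2026).

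The closest work is Luo et al. (2023), who define the individual mediation effect for a Markov mediation process and study two settings. With fixed $T$, each stage may have its own graph, and their estimator converges at rate $n^{-1/2}$. With growing $T$, they assume stationarity and obtain $(nT)^{-1/2}$. Both results assume consistent graph recovery. Their mobile health application has many stages and appears nonstationary, which suggests a question that neither setting covers: *if every stage has its own graph, and these graphs cannot be recovered, what is gained by observing more stages?*

There are two obstacles. First, an edge much weaker than $n^{-1/4}$ cannot be oriented from $n$ subjects, and other stages say nothing about its direction. Second, orientation errors cause bias, which averaging over stages does not remove.

Our answer has three parts. First, more stages reduce the error below $n^{-1/4}$ at a polynomial rate, without any link between the graphs. Second, the exponent is set by the lowest degree of a polynomial that reads an edge's direction from the mediator variances. We determine this degree exactly:

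| Mediators $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Degree $K_d$ | 1 | 3 | 5 | 9 | 15 |
| Gain from $T$ stages | $T^{-1/4}$ | $T^{-1/12}$ | $T^{-1/20}$ | $T^{-1/36}$ | $T^{-1/60}$ |

Third, the polynomial gain stops when the error reaches $n^{-1/2}$. To our knowledge, these rates are new even for two mediators.

Several techniques are borrowed. Polynomial approximation and moment matching for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Exponents set by a number of matched moments also occur for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). We use the generalized jackknife (Schucany, Gray and Owen, 1971) and an expansion in the style of Kergin (1980).

Section 2 defines the model and the target. Section 3 gives an example, the estimator and the rates. Section 4 discusses consequences and limitations. Proofs are in the Appendix.

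## 2. Model and Definition

### 2.1 A nonstationary Markov mediation process

We observe $n$ independent trajectories of a treatment $A_t$, mediators $M_t\in\mathbb R^d$ and an outcome $R_t$, for $t=1,\dots,T$. Following Luo et al. (2023),

$$
\begin{aligned}
M_t&=\alpha_{1t}+\delta_{1t}A_t+\Gamma_{1t}M_{t-1}+\zeta_{1t}R_{t-1}+L_t\epsilon_{wt},\\
R_t&=\alpha_{2t}+\delta_{2t}A_t+\gamma_{2t}^\top M_{t-1}+\zeta_{2t}R_{t-1}+\kappa_t^\top M_t+\epsilon_{rt}.
\end{aligned}\tag{1}
$$

Here $L_t=(I-W_t^\top)^{-1}$, and $(W_t)_{ik}$ is the weight of the edge $i\to k$ in a DAG. Multiplying the first line by $I-W_t^\top$ gives the structural equations for the mediators.

We set $M_0$, $R_0$ and the lag coefficients at $t=1$ to zero. Let $\Theta_t$ collect the regression coefficients in (1). The mediator errors are $N(0,\sigma_t^2I)$, so the residual covariance is $\Sigma_t=\sigma_t^2L_tL_t^\top$. No relation is assumed between the parameters of different stages.

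### 2.2 The time-averaged individual mediation effect

**Definition 1.** For a fixed mediator $j$, let

$$
\bar\eta=\frac1T\sum_{t=1}^T\frac{\partial}{\partial a}\Big\{\mathbb E[R_t\mid do(A_s=a,\ s\le t)]-\mathbb E[R_t\mid do(A_s=a,\ M_{sj}=m,\ s\le t)]\Big\}.
$$

This is $\eta_j^{(T)}/T$ in Luo et al. (2023). Its limit, when there is one, is their infinite-horizon effect.

Let $f_t=(L_t-I)e_j$ hold the within-stage total effects of mediator $j$ on the other mediators. Put

$$
Q_t=\begin{pmatrix}I&0\\ \kappa_t^\top&1\end{pmatrix},\quad
\Phi_t=Q_t\begin{pmatrix}\Gamma_{1t}&\zeta_{1t}\\ \gamma_{2t}^\top&\zeta_{2t}\end{pmatrix},\quad
b_t=Q_t\binom{\delta_{1t}}{\delta_{2t}},\quad
\Pi_t=I-Q_t\binom{e_j+f_t}{0}e_j^\top .
$$

Holding $M_{tj}$ fixed is the same as shifting its error to cancel any change in $M_{tj}$. This applies $\Pi_t$ to the response of $(M_t,R_t)$. Hence, with $z_0=z_0'=0$,

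$$
\bar\eta=\frac1T\sum_t e_{d+1}^\top(z_t-z_t'),\qquad z_t=\Phi_tz_{t-1}+b_t,\qquad z_t'=\Pi_t(\Phi_tz_{t-1}'+b_t).\tag{2}
$$

In particular, $\bar\eta$ is a polynomial in the stage parameters $\xi_t=(\Theta_t,f_t)$.

## 3. Evaluation of the Time-Averaged Effect

### 3.1 An illustrative example

This subsection is informal. Take $d=2$ and $\sigma=1$. The edge weight is $u=\Sigma_{12}$. The difference $v=\Sigma_{22}-\Sigma_{11}$ equals $u^2$ if $1\to2$, and $-u^2$ if $2\to1$. In both cases, the effect of mediator 1 on mediator 2 is $(u+v/u)/2$.

When $n^{-1/2}\ll|u|\ll n^{-1/4}$, the sign of $v$ is lost in the noise. However, the formula is linear in $v$, so this noise averages out over stages. Ignoring edges weaker than $h$ gives bias $h$ and standard error $1/(h\sqrt{nT})$. These balance at $(nT)^{-1/4}$.

Now take $d=3$ with all correlations equal to $h$. To leading order, the variances are a permutation of $(1,1+h^2,1+2h^2)$, and the six causal orders form a hexagon. The even orders and the odd orders form two triangles with the same first and second moments. Yet mediator 1 precedes mediator 2 in two of the even orders and in only one of the odd orders. Separating the two mixtures requires a cubic statistic, and hence $T(nh^4)^3\gtrsim1$. This suggests the rate $n^{-1/4}T^{-1/12}$.

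### 3.2 Intermediate quantities

Fix $B>1$. We use three classes of covariance matrices.

- $\mathcal M$ consists of all $\sigma^2LL^\top$ with $L=(I-W^\top)^{-1}$ and $W$ acyclic.
- $\mathcal M_B$ is the compact subset with $\sigma\in[1/B,B]$ and $\max|W_{ik}|\le B$.
- $\mathcal M_B^\circ$ is the subset of $\mathcal M_B$ where $W$ is *balanced*, meaning that every nonzero entry has magnitude at least $\max|W_{ik}|/B$.

Balance allows any DAG and any overall edge strength, however small. Write $f=(L-I)e_j$. Constants may depend on $d$, $B$ and the exponent $\beta$ introduced below.

For an order $\pi$ of the mediators, let $\mathcal I(\pi)$ be its $d-1$ proper nonempty initial segments. For any positive definite $\Sigma$, define

$$
\Delta_S(\Sigma)=\log\det\Sigma_{SS}-\frac{|S|}{d}\log\det\Sigma,\qquad D_\pi=\sum_{S\in\mathcal I(\pi)}\Delta_S .
$$

Let $L^\pi(\Sigma)$ be the unit triangular Cholesky factor in the order $\pi$, and set $f^\pi=(L^\pi-I)e_j$. All these functions are smooth.

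**Lemma 1.** *On $\mathcal M$ we have $\Delta_S\ge0$, with equality exactly when no edge enters $S$ from outside. Uniformly on $\mathcal M_B$,*

$$
D_\pi\asymp\sum_{k\text{ before }i\text{ in }\pi}W_{ik}^2,\qquad \|f^\pi-f\|\le C\sqrt{D_\pi}.
$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Enumerate the orders, and for $0<s\le1$ put

$$
\omega^s_\pi=\phi(D_\pi/s)\prod_{\tau<\pi}\{1-\phi(D_\tau/s)\},\qquad g_s=\sum_\pi\omega_\pi^sf^\pi .
$$

The weights sum to one whenever some $|D_\pi|\le s$. Lemma 1 therefore gives $\|g_s-f\|\le C\sqrt s$ on $\mathcal M_B$.

Taking $s\ll n^{-1/2}$ makes $g_s$ too rough to estimate directly. We look instead for a smoother function with nearly the same values on the model. Fix a compact convex neighborhood $\mathcal N$ of $\mathcal M_B$ in the positive definite cone. Write $G\in\mathcal S(V,s)$ if

$$
\sup_{\mathcal N}\|\nabla^kG\|\le C_kVs^{-k}\quad\text{for all }k\ge0,
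$$

with $C_k$ independent of all scale parameters. Finally, set $\bar K_d=K_d$ for $d\le3$, and $\bar K_d=2^d-d-1$ for $d\ge4$.

**Theorem 1 (Smooth surrogate).** *Let $(\mathcal F,K)$ be either $(\mathcal M_B^\circ,K_d)$ or $(\mathcal M_B,\bar K_d)$. For all small $\lambda$ and all $h\in[\lambda,\sqrt\lambda]$, there is a function $G$ such that*

$$
G\in\mathcal S(V,\lambda),\quad V=h(\lambda/h^2)^K,\qquad\text{and}\qquad \sup_{\mathcal F}\|g_\lambda+G-f\|\le Ch .
$$

### 3.3 Estimation

Fix $\beta\in(0,1/4]$, and set

$$
\lambda=n^{-1/2+\beta},\qquad h=\max\{\lambda,\ \sqrt\lambda\,T^{-1/(4K)}\}.
$$

Take $G$ from Theorem 1. Multiply $g_\lambda$ and $G$ by a fixed smooth cutoff that equals one near $\mathcal M_B$ and vanishes outside $\mathcal N$. Choose an integer $m\ge(K+1)/(2\beta)$, and solve the Vandermonde system

$$
\sum_{i=1}^{2m}c_i=1,\qquad\sum_{i=1}^{2m}c_ii^{-k}=0\quad(1\le k<2m).
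$$

Let $\Xi$ be the compact set of pairs $(\Theta,f)$ such that the entries of $\Theta$ lie in $[-B,B]$, $f$ arises from $\mathcal M_B$, and both $\|\Phi\|$ and $\|\Pi\Phi\|$ are at most $1-1/B$.

**Algorithm 1.**

1. Split the subjects into two halves. Put $\nu=\lfloor n/2\rfloor-d-3$ and $N=\lfloor\nu/(2m)\rfloor$.
2. For each half and stage, choose $\nu$ orthonormal contrasts, depending only on the design $(1,A_t,M_{t-1},R_{t-1})$ and orthogonal to it. Apply them to $M_t$. Let $\widehat\Sigma_{t,k}$ be the average outer product of the first $k$ resulting vectors.
3. From the first half, compute the least squares estimate $\widehat\Theta_t$, clipped to $[-B,B]$. Let $\tilde\xi_t$ be a nearest point of $\Xi$ to $(\widehat\Theta_t,g_\lambda(\widehat\Sigma_{t,\nu}))$.
4. From the second half, compute $\hat f_t=\sum_ic_i(g_\lambda+G)(\widehat\Sigma_{t,iN})$. Put $\hat\xi_t=(\widehat\Theta_t,\hat f_t)$.
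5. Return $\hat\eta=\bar\eta(\tilde\xi)+\sum_t\nabla_{\xi_t}\bar\eta(\tilde\xi)^\top(\hat\xi_t-\tilde\xi_t)$.

The estimates $\hat f_t$ have small bias but may have very large variance. Step 5 uses them only linearly, so their noise is not multiplied along the recursion (2).

### 3.4 Minimax theory

**Assumption 1 (Design and errors).** The treatments are Bernoulli$(1/2)$, $\epsilon_{wt}\sim N(0,\sigma_t^2I)$ and $\epsilon_{rt}\sim N(0,\sigma_{rt}^2)$. All of them are mutually independent.

**Assumption 2 (Boundedness and stability).** For every $t$, $\Sigma_t\in\mathcal M_B$, $\sigma_{rt}\in[1/B,B]$ and $\xi_t\in\Xi$.

Equal-variance Gaussian mediator errors are the identifying condition of Luo et al. (2023). Stability keeps both recursions in (2) bounded. Neither assumption requires stationarity, a minimum edge strength or graph recovery.

Let $\mathcal R=\inf_{\hat\eta}\sup\mathbb E|\hat\eta-\bar\eta|$ be the minimax risk under these assumptions. Let $\mathcal R^\circ\le\mathcal R$ be the risk when every $\Sigma_t$ also lies in $\mathcal M_B^\circ$. Write

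$$
\psi_K=n^{-1/4}T^{-1/(4K)}+n^{-1/2}.
$$

**Theorem 2 (Upper bound).** *For every $d\ge2$ and $\beta\in(0,1/4]$, and all $n$ and $T$,*

$$
\mathcal R^\circ\le Cn^\beta\psi_{K_d},\qquad \mathcal R\le Cn^\beta\psi_{\bar K_d}.
$$

*Algorithm 1 attains these bounds once $n$ exceeds a constant.*

**Theorem 3 (Lower bound).** *For every $d\ge2$,*

$$
\mathcal R^\circ\ge c\,\psi_{K_d}\qquad\text{when }T\le n^{K_d}.
$$

*Moreover, for every $\beta>0$, $\mathcal R^\circ\ge c\,n^{-1/2}T^{-\beta}$ for all $n$ and $T$.*

Thus, if $T=n^{a+o(1)}$ with $a\ge0$,

$$
\mathcal R^\circ=n^{-\min\{1/2,\ 1/4+a/(4K_d)\}+o(1)}.
$$

The same formula holds for $\mathcal R$ when $d\le3$, and for every $d$ when $a\ge\bar K_d$.

## 4. Conclusion and Discussion

Additional stages improve the estimate of an individual mediation effect even when none of their graphs can be learned. The improvement weakens quickly as mediators are added. Halving the first term of the rate takes 16 times as many stages with two mediators, 4096 times as many with three, and about a million times as many with four.

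### 4.1 Averaging stagewise estimates

The large variance of $\hat f_t$ is necessary. Estimates that are accurate stage by stage cannot be averaged into a better rate.

**Proposition 1.** *If a single-stage estimator of $L_{21}$ has root mean squared error $O(n^{-1/4})$ uniformly on $\mathcal M_B^\circ$, then its worst-case bias is at least of order $n^{-1/4}$.*

### 4.2 Limitations

For $d\ge4$ with unbalanced weights, our bounds do not match when $0<a<\bar K_d$. We do not know whether edges at several different scales make the problem strictly harder. We also do not determine the $n^{o(1)}$ factors. Algorithm 1 sums over all orders and has large constants. It establishes what is attainable, and we have not evaluated it numerically.

## Appendix

### A.1 Proof of Lemma 1

By scale invariance, take $\sigma=1$. Then $\det\Sigma=1$ and $\Sigma^{-1}=(I-W)(I-W)^\top$. Let $U=S^c$. Jacobi's complementary minor identity and $\det(I-W_{UU})=1$ give

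$$
\Delta_S=\log\det(\Sigma^{-1})_{UU}=\log\det(I+HH^\top),\qquad H=(I-W_{UU})^{-1}W_{US}.
$$

This proves the first claim, and shows that $\Delta_S\asymp\|W_{US}\|^2$ on $\mathcal M_B$. An edge enters some initial segment of $\pi$ exactly when it points backward in $\pi$. This gives the estimate for $D_\pi$.

Deleting the backward edges produces $\Sigma'\in\mathcal M_B$ with effect vector $f'=f^\pi(\Sigma')$. Both $\|\Sigma'-\Sigma\|$ and $\|f'-f\|$ are $O(\sqrt{D_\pi})$, and $f^\pi$ is Lipschitz on $\mathcal N$. ∎

### A.2 Proof of Theorem 1 for balanced weights

**Step 1: interpolation over acyclic orientations.** For acyclic $W$, put

$$
u=W+W^\top,\qquad \bar v_i(W)=\sum_k(W_{ki}^2-W_{ik}^2).
$$

Fix $u$. The possible $W$ correspond to the acyclic orientations of its support. We claim that every function on these orientations is a polynomial in $\bar v$ of degree at most $\binom d2$.

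The affine function

$$
\ell_S(\bar v)=\tfrac12\Big(\sum_{i\in S}\bar v_i+\sum_{i\in S,\,k\notin S}u_{ik}^2\Big)
$$

equals the total squared weight entering $S$. For an orientation $O$, let $\pi$ be its lexicographically first topological order, and set

$$
N_O=\prod_{k<l,\ \pi_l<\pi_k}\ell_{\{\pi_1,\dots,\pi_{k-1},\pi_l\}} .
$$

If a factor vanished at $O$, then $\pi_l$ could be placed in position $k$, contradicting minimality. So $N_O(O)\ne0$.

Suppose that the order $\pi'$ of another orientation $O'$ is lexicographically smaller than $\pi$, and first differs at position $k$. Then $\ell_{\{\pi_1',\dots,\pi_k'\}}$ is a factor of $N_O$ and vanishes at $O'$. The evaluation matrix is therefore triangular with nonzero diagonal, which proves the claim.

**Step 2: parity and smooth dependence.** Write

$$
W^\top e_j=\tfrac12ue_j+\tfrac12(W^\top-W)e_j .
$$

Reversing all edges preserves $u$, and negates both $\bar v$ and the second term. The odd part of an interpolant of that term therefore still interpolates it. Hence $W^\top e_j$ is a polynomial in $\bar v$ of degree at most $K_d$.

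The set of balanced $u$ with $\|u\|=1$ is compact, and the support is locally constant on it. Near each of its points, keep the list of orientations fixed. The evaluation matrix stays invertible, so the interpolation coefficients can be chosen smoothly in $u$.

Glue these choices by a partition of unity on the sphere, and extend by homogeneity. We obtain

$$
P(u,v)=\sum_{|\alpha|\le K_d}P_\alpha(u)v^\alpha,
$$

where $P_\alpha$ is smooth away from zero and positively homogeneous of degree $1-2|\alpha|$. For all balanced $W\ne0$,

$$
P(W+W^\top,\bar v(W))=W^\top e_j.
$$

**Step 3: passing to covariances.** Let $r(\Sigma)$ be the off-diagonal part of $\Sigma/(\det\Sigma)^{1/d}$, with the Frobenius norm. Put $v_i(\Sigma)=2\Delta_{\{i\}}-\sum_kr_{ik}^2$. On $\mathcal M_B$, with $w=\max|W_{ik}|$, expanding $L=I+W^\top+O(w^2)$ gives

$$
r=W+W^\top+O(w^2),\qquad v=\bar v(W)+O(w^3),\qquad f=W^\top e_j+O(w^2).
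$$

Since $r=0$ forces $W=0$, the first expansion and compactness give $\|r\|\asymp w$. For balanced $W$ and small $w>0$, homogeneity yields

$$
P(r,v)=wP(r/w,v/w^2)=f+O(w^2).\tag{3}
$$

Define

$$
\chi=\phi\Big(\frac{\|r\|^2}{C_1\lambda}\Big),\qquad
P^*=\Big\{1-\phi\Big(\frac{\|r\|^2}{h^2}\Big)\Big\}\phi\Big(\frac{\|v\|^2}{C_2\lambda^2}\Big)P(r,v),\qquad
G=\chi\,(P^*-g_\lambda).
$$

Then $g_\lambda+G=(1-\chi)g_\lambda+\chi P^*$. We check each part on $\mathcal M_B^\circ$.

If $\chi\ne1$, every nonzero squared weight is at least $cC_1\lambda$. For large $C_1$, Lemma 1 shows that only topological orders receive weight. So $g_\lambda=f$.

If $\chi\ne0$, then $w^2$ and $\|v\|$ are $O(\lambda)$. For large $C_2$, the cutoff in $v$ equals one. When $\|r\|^2\ge2h^2$, (3) gives $P^*=f+O(\lambda)$. Otherwise both $P^*$ and $f$ are $O(h)$. Since $\lambda\le h$, the approximation bound follows.

It remains to bound derivatives. On the support of $\chi P^*$, we have $h\le\|r\|\le C\sqrt\lambda$ and $\|v\|\le C\lambda$. A term of degree $k\le K_d$ in $v$ is thus bounded by $C\|r\|^{1-2k}\lambda^k\le CV$, where for $k=0$ we use $V\ge\sqrt\lambda$. Each derivative in $r$ costs at most $C/h\le C/\lambda$, and each derivative in $v$ costs $C/\lambda$. Hence $\chi P^*\in\mathcal S(V,\lambda)$.

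Finally, $f^\pi$ vanishes on diagonal matrices, so $\|f^\pi\|\le C\|r\|$ on $\mathcal N$. This gives $\chi g_\lambda\in\mathcal S(\sqrt\lambda,\lambda)\subseteq\mathcal S(V,\lambda)$. ∎

### A.3 Proof of Theorem 1 for unrestricted weights

Let $D=(D_\pi)_\pi$. Call $\Psi(z)$ *admissible* if it is a polynomial in the functions $\phi^{(k)}(z_\pi)$ and $\phi^{(k)}(z_\pi/2)$, $k\ge0$. Derivatives of admissible functions are admissible.

**Lemma 2.** *If $\Psi$ is admissible and $\lambda^2\le s\le\lambda$, then $\Psi(D/s)$ agrees on $\mathcal M$ with a function in $\mathcal S((\lambda/s)^{\bar K_d},\lambda)$.*

*Proof.* **Step 1: rescaling.** Multiplying the $i$th variable by $e^{y_i/2}$, where $\sum_iy_i=0$, adds $\sum_{i\in S}y_i$ to $\Delta_S$. For each order $\tau$, a unique such rescaling $\Sigma^\tau$ has $\Delta_S=0$ for all $S\in\mathcal I(\tau)$. Its Cholesky pivots in the order $\tau$ are equal, so $\Sigma^\tau\in\mathcal M$.

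The required $y$ is linear in $(\Delta_S)_{S\in\mathcal I(\tau)}$. Writing $D^\tau(\Sigma)=D(\Sigma^\tau)$, we therefore have constant vectors $a_{\tau,S}$ such that

$$
D=D^\tau+\sum_{S\in\mathcal I(\tau)}\Delta_S\,a_{\tau,S}.\tag{4}
$$

By Lemma 1, every entry of $D^\tau$ is nonnegative on the whole positive definite cone.

**Step 2: nonnegativity gives smoothness.** Let $E$ be any convex combination of entries of the $D^\tau$. Its derivatives are uniformly bounded near $\mathcal N$. For a small constant $c$, Taylor's theorem gives

$$
0\le E(\Sigma-c\nabla E)\le E(\Sigma)-\tfrac c2\|\nabla E\|^2 .
$$

Thus $\|\nabla E\|\le C\sqrt E$, which is Glaeser's inequality. Wherever $E\le2s$, it follows that $\|\nabla^k(E/s)\|\le C_ks^{-k/2}$ for all $k\ge1$. By the chain rule, uniformly over probability vectors $p$,

$$
\Psi\Big(\sum_\tau p_\tau D^\tau/s\Big)\in\mathcal S(1,\sqrt s)\subseteq\mathcal S(1,\lambda).\tag{5}
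$$

**Step 3: expansion.** For a family $\mathcal C$ of subsets, a *term of type $\mathcal C$* is a function

$$
\prod_{S\in\mathcal C}\frac{\Delta_S}{s}\int\Psi'\Big(\frac{p_0D+\sum_\tau p_\tau D^\tau}{s}\Big)\,d\varpi(p).
$$

Here $\Psi'$ is admissible, and $\varpi$ is a finite measure on probability vectors $(p_0,(p_\tau)_\tau)$. Neither depends on $s$. Call the term *frozen* if $p_0=0$ on the support of $\varpi$. The function $\Psi(D/s)$ has type $\varnothing$.

For any order $\tau$ and vector $Y$, (4) and the fundamental theorem of calculus give

$$
\Psi'\Big(\frac{p_0D+Y}{s}\Big)=\Psi'\Big(\frac{p_0D^\tau+Y}{s}\Big)
+\sum_{S\in\mathcal I(\tau)}\frac{\Delta_S}{s}\,p_0\int_0^1\partial_{a_{\tau,S}}\Psi'\Big(\frac{p_0\{xD+(1-x)D^\tau\}+Y}{s}\Big)dx .
$$

If $\mathcal I(\tau)$ is disjoint from $\mathcal C$, this splits a term of type $\mathcal C$ into a frozen term of the same type and terms of types $\mathcal C\cup\{S\}$, $S\in\mathcal I(\tau)$.

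**Step 4: localization and termination.** For each family $\mathcal A$ of proper nonempty subsets, put

$$
\chi_{\mathcal A}=\prod_{S\in\mathcal A}\phi(\Delta_S/\lambda)\prod_{S\notin\mathcal A}\{1-\phi(\Delta_S/\lambda)\},
$$

where $S$ ranges over proper nonempty subsets. These functions sum to one.

For each $\mathcal A$, start from $\Psi(D/s)$. Expand an unfrozen term of type $\mathcal C$ along an order $\tau$ with $\mathcal I(\tau)\subseteq\mathcal A\setminus\mathcal C$, as long as there is one.

If there is none, the term times $\chi_{\mathcal A}$ vanishes on $\mathcal M$, and we discard it. To see this, let $\pi$ be a topological order of $\Sigma\in\mathcal M$, so that $\Delta_S=0$ on $\mathcal I(\pi)$. If $\chi_{\mathcal A}\ne0$, then $\mathcal I(\pi)\subseteq\mathcal A$. So $\mathcal I(\pi)$ meets $\mathcal C$, and $\prod_{S\in\mathcal C}\Delta_S=0$.

Only frozen terms remain. Each has $\mathcal C\subseteq\mathcal A$ and

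$$
|\mathcal C|\le|\mathcal A|-(d-1)\le2^d-d-1 .
$$

By (5), its product with $\chi_{\mathcal A}$ lies in $\mathcal S((\lambda/s)^{|\mathcal C|},\lambda)$. This proves the lemma for $d\ne3$, and handles $|\mathcal A|\le5$ when $d=3$.

For $d=3$ and $|\mathcal A|=6$, view the six subsets as the vertices of a hexagon whose edges are the $\mathcal I(\tau)$. Each expansion selects a remaining edge, and each resulting branch deletes one endpoint. The first deletion leaves a path on five vertices. Select the second edge of that path. Either deletion then leaves two edges, and at most two further deletions remove both. Thus no term with $|\mathcal C|\ge4$ is expanded, and every frozen term has $|\mathcal C|\le3$. ∎

To prove the theorem, increase $h$ by a factor of at most $\sqrt2$ so that $\lambda/h^2$ is a power of two. On $\mathcal M_B$,

$$
g_{h^2}-g_\lambda=\sum_{s=h^2,\,2h^2,\,\dots,\,\lambda/2}\ \sum_{\pi,\tau}\omega_\pi^s\omega_\tau^{2s}(f^\pi-f^\tau).
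$$

Whenever the weight is nonzero, Lemma 1 gives $\|f^\pi-f^\tau\|^2\le C_0s$. We may therefore replace the last factor by

$$
(f^\pi-f^\tau)\,\phi\big(\|f^\pi-f^\tau\|^2/(C_0s)\big)\in\mathcal S(\sqrt s,\sqrt s).
$$

Replace each $\omega_\pi^s\omega_\tau^{2s}$ using Lemma 2, and call the resulting sum $G$. Then $g_\lambda+G=g_{h^2}=f+O(h)$ on $\mathcal M_B$. Since $\sum_s\sqrt s\,(\lambda/s)^{\bar K_d}\le CV$, we have $G\in\mathcal S(V,\lambda)$. ∎

### A.4 Proof of Theorem 2

The target is bounded, so we may assume that $n$ is large.

**Step 1: regressions and residuals.** Stability bounds all fourth moments uniformly in $t$. Order the regressors as $(1,M_{t-1},R_{t-1},A_t,M_t)$, omitting the lags at $t=1$. Each nonconstant block contains fresh noise whose covariance is bounded below. The second moment matrix thus has determinant bounded below and trace bounded above, so its least eigenvalue is bounded below.

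By Chebyshev's inequality, the sample matrix has the same property except with probability $O(1/n)$. Clipping controls the exceptional event, and so

$$
\mathbb E\|\widehat\Theta_t-\Theta_t\|^2\le C/n .
$$

Given the past and the current treatments, the $\nu$ contrast vectors are independent $N(0,\Sigma_t)$. This conditional law is nonrandom. Hence the $\hat f_t$ are independent across stages. They are also independent of the first half.

**Step 2: single-stage variance.** For $N\le k\le\nu$, we have $\mathbb E\|\widehat\Sigma_{t,k}-\Sigma_t\|^{2m}\le Cn^{-m}$. So $\|\widehat\Sigma_{t,k}-\Sigma_t\|\le c\lambda$ except with probability $O(n^{-2m\beta})=O(1/n)$.

For small $c$, on this event the weights $\omega_\pi^\lambda$ sum to one, and each order with positive weight has $D_\pi(\Sigma_t)\le3\lambda$. Lemma 1 and the boundedness of $g_\lambda$ give

$$
\mathbb E\|g_\lambda(\widehat\Sigma_{t,k})-f_t\|^2\le C\lambda .
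$$

Projection onto $\Xi$ at most doubles an error. Also $\|G\|\le CV$ and $\lambda\le V^2$. Therefore

$$
\mathbb E\|\tilde\xi_t-\xi_t\|^2\le C\lambda,\qquad\mathbb E\|\hat f_t-f_t\|^2\le CV^2.\tag{6}
$$

**Step 3: single-stage bias.** Expand $g_\lambda+G\in\mathcal S(1+V,\lambda)$ about $\Sigma_t$ to order $2m-1$. Each moment of $\widehat\Sigma_{t,k}-\Sigma_t$ of order between 1 and $2m-1$ is a polynomial in $1/k$ of degree below $2m$ with no constant term. The weights $c_i$ cancel all these terms.

Since $V\le n^K$, the expected remainder is at most $C(1+V)\lambda^{-2m}n^{-m}\le C/n$. Theorem 1 now gives

$$
\|\mathbb E\hat f_t-f_t\|\le Ch.\tag{7}
$$

**Step 4: linearizing the recursion.** Each of the two sums in (2) has the form $J=\sum_te_{d+1}^\top z_t$, with $z_t=P_tz_{t-1}+p_t$. Here $P_t$ and $p_t$ are fixed polynomials in $\xi_t$, and $\|P_t\|\le1-1/B$ on $\Xi$. Use tildes for values at $\tilde\xi$. Then

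$$
z_t-\tilde z_t=\tilde P_t(z_{t-1}-\tilde z_{t-1})+(P_t-\tilde P_t)z_{t-1}+p_t-\tilde p_t .
$$

The $z_t$ are bounded, so Young's convolution inequality gives $\sum\|z_t-\tilde z_t\|^2\le C\sum\|\xi_t-\tilde\xi_t\|^2$. The same recursion gives

$$
J-\tilde J=\sum_t\tilde y_t^\top\{(P_t-\tilde P_t)z_{t-1}+p_t-\tilde p_t\},\qquad
\tilde y_t^\top=\sum_{s=t}^Te_{d+1}^\top\tilde P_s\cdots\tilde P_{t+1},
$$

where the $\tilde y_t$ are bounded. Replacing $z_{t-1}$ by $\tilde z_{t-1}$, and linearizing $P_t$ and $p_t$, changes this by $O(\sum\|\xi_t-\tilde\xi_t\|^2)$. Consequently,

$$
\hat\eta-\bar\eta=\frac1T\sum_tw_t^\top(\hat\xi_t-\xi_t)+O\Big(\frac1T\sum_t\|\tilde\xi_t-\xi_t\|^2\Big),
$$

where the vectors $w_t=T\nabla_{\xi_t}\bar\eta(\tilde\xi)$ are bounded and depend only on the first half.

Condition on that half, and apply Step 1, (6) and (7):

$$
\mathbb E|\hat\eta-\bar\eta|\le C\big(n^{-1/2}+h+V/\sqrt T+\lambda\big).
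$$

Our choice of $h$ ensures $(\lambda/h^2)^K\le\sqrt T$. The right side is thus $O(h)=O(n^\beta\psi_K)$. ∎

### A.5 Proof of Theorem 3

Relabel the mediators so that $j=1$. Take $\delta_{1t}=e_1$, $\kappa_t=e_2$ and unit error variances, and set all other regression coefficients to zero. By (2), $\bar\eta=T^{-1}\sum_t(L_t)_{21}$. Apart from independent ancillary variables, the data consist of $n$ independent $N(0,\Sigma_t)$ vectors at each stage.

**Step 1: a testing bound.** Fix a finite set $\mathcal X\subset\mathbb R^k$, a point $x_0\in\mathcal X$, a function $\varphi$ on $\mathcal X$, and an integer $K\ge1$. Suppose that a signed measure $\mu$ on $\mathcal X$ annihilates all polynomials of degree below $K$, and that $\mu(\varphi)\ne0$.

**Lemma 3.** *Let $\Sigma(x)$ be holomorphic on the polydisc $\max_i|x_i|\le\rho$. Suppose that:*

1. *for $x\in\mathcal X$, $\Sigma(x)\in\mathcal M_B^\circ$ with $\sigma=1$ and $L_{21}=h\varphi(x)+O(h^2)$;*
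2. *on the polydisc, $E(x)=\Sigma(x_0)^{-1/2}\Sigma(x)\Sigma(x_0)^{-1/2}-I$ satisfies $\|E(x)\|\le1/(2\sqrt n)$.*

*If $h$ and $T^{1/(2K)}/\rho$ are below a small constant, then $\mathcal R^\circ\ge ch$.*

*Proof.* Scale $\mu$ so that the two priors $\mathrm{Uniform}(\mathcal X)\pm\mu$ give each point mass at least $1/(2|\mathcal X|)$. Let $p_x$ be the density of one stage, and let $\mathbb P_\pm$ be the two mixtures. A Gaussian integral gives

$$
\int\frac{p_xp_{x'}}{p_{x_0}}=\det\{I-E(x)E(x')\}^{-n/2}.
$$

The right side is holomorphic and bounded by $e^d$ on the product of polydiscs. By Cauchy's estimates, its coefficient of $x^\alpha x'^{\alpha'}$ is at most $e^d\rho^{-|\alpha|-|\alpha'|}$ in modulus. Integration against $\mu\otimes\mu$ leaves only terms with $|\alpha|,|\alpha'|\ge K$. The density of $\mathbb P_-$ is at least $p_{x_0}/(2|\mathcal X|)$, so

$$
\chi^2(\mathbb P_+\,\|\,\mathbb P_-)\le C\rho^{-2K}.\tag{8}
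$$

Draw the stage parameters independently from either prior. By (8), the total variation distance TV between the two data laws is as small as we wish. The prior means of $\bar\eta$ differ by at least $ch$. Also $|\bar\eta|\le Ch$, so we may clip any estimator to $[-Ch,Ch]$. Then

$$
\mathbb E_+|\hat\eta-\bar\eta|+\mathbb E_-|\hat\eta-\bar\eta|\ge ch-|\mathbb E_+\hat\eta-\mathbb E_-\hat\eta|\ge ch-2Ch\cdot\mathrm{TV}\ge ch/2 .\qquad∎
$$

**Step 2: a signed measure on causal orders.** Fix $q\in(0,\infty)^d$. Lay intervals of lengths $q_i$ end to end in the order $\pi$, starting at zero. Let $x_i^\pi$ be the left endpoint of interval $i$. Let $0=y_0<\dots<y_d=\sum_iq_i$ be all the endpoints. Define

$$
\mu_d(\pi)=\frac{\operatorname{sgn}\pi}{\prod_{0\le k<l\le d}(y_l-y_k)} .
$$

**Lemma 4.** *$\sum_\pi\mu_d(\pi)P(x^\pi)=0$ for every polynomial $P$ of degree below $\binom d2$.*

*Proof.* We use the Euler–Jacobi formula (Griffiths and Harris, 1978, Chapter 5). Suppose that $d$ polynomials on $\mathbb C^d$, of degrees $m_1,\dots,m_d$, have exactly $\prod m_k$ common zeros, with Jacobian determinant $J\ne0$ at each. The formula states that the sum of $P/J$ over these zeros vanishes whenever $\deg P<\sum(m_k-1)$.

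Consider

$$
F_k(x)=\sum_i\{(x_i+q_i)^{k+1}-x_i^{k+1}\}-y_d^{k+1},\qquad k=1,\dots,d.
$$

Then $\deg F_k=k$, and the same expression with $k=0$ vanishes identically. By Newton's identities, $x$ is a common zero exactly when the multisets $\{0,x_1+q_1,\dots,x_d+q_d\}$ and $\{y_d,x_1,\dots,x_d\}$ coincide.

In that case, the arrows $x_i\to x_i+q_i$ and $y_d\to0$ decompose into cycles. Since all $q_i>0$, every cycle uses the last arrow, so there is only one cycle. The common zeros are thus exactly the $d!$ points $x^\pi$.

At $x^\pi$, ordering the columns by $\pi$ gives

$$
J=(d+1)!\,\operatorname{sgn}(\pi)\det\big[y_l^k-y_{l-1}^k\big]_{k,l=1}^d=\frac{(d+1)!}{\mu_d(\pi)},
$$

by the Vandermonde formula. Since $\sum_k(k-1)=\binom d2$, the lemma follows. ∎

**Step 3: the measure detects an edge direction.** Put $\ell(\pi)=\sum_{k=0}^d(y_k-y_d/2)$. This is affine in $x^\pi$, because $\sum_ky_k=\sum_ix_i^\pi+y_d$. Write $1\prec2$ when 1 precedes 2, and define the rational functions of $q$

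$$
a_d=\sum_{\pi:\,1\prec2}\mu_d(\pi),\qquad a_d'=\sum_{\pi:\,1\prec2}\mu_d(\pi)\ell(\pi).
$$

**Lemma 5.** *If $d\equiv2,3\pmod4$, then $a_d\not\equiv0$. If $d\equiv0,1\pmod4$, then $a_d'\not\equiv0$.*

*Proof.* Insert a new interval of length $q_{d+1}=z\to\infty$ into an order $\pi$ of $d$ intervals. Put $Z=z+y_d/2$ and $\gamma=(dz-y_d)/2$.

Placing it last multiplies the denominator of $\mu_d$ by $\prod_k(Z-y_k+y_d/2)$. Placing it first multiplies the denominator by $\prod_k(Z+y_k-y_d/2)$, and the sign by $(-1)^d$. In any other position, at least $2d$ factors of the denominator grow like $z$. So we have:

| Position | New weight | New value of $\ell$ |
|---|---|---|
| last | $\mu_dZ^{-d-1}\{1+\ell/Z+O(Z^{-2})\}$ | $\ell-\gamma$ |
| first | $(-1)^d\mu_dZ^{-d-1}\{1-\ell/Z+O(Z^{-2})\}$ | $\ell+\gamma$ |
| other | $O(Z^{-2d})$ | $O(Z)$ |

Insertion preserves the relation $1\prec2$, and $\gamma/Z\to d/2$. Summing over orders gives

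$$
\begin{aligned}
d\text{ even}:&\quad Z^{d+1}a_{d+1}\to2a_d, && Z^{d+1}a_{d+1}'\to(2-d)\,a_d'\quad(d\ge4),\\
d\ge3\text{ odd}:&\quad Z^{d+2}a_{d+1}\to2a_d', && Z^{d}a_{d+1}'\to-d\,a_d .
\end{aligned}
$$

The sum $a_2$ has a single nonzero term. Nonvanishing therefore propagates along $a_2,\ a_3,\ a_4',\ a_5',\ a_6,\ a_7,\ a_8',\dots$. ∎

The number $\binom d2$ is odd exactly when $d\equiv2,3\pmod4$. Take $\mu=\mu_d$ in that case, and $\mu=\ell\mu_d$ otherwise. By Lemma 4, $\mu$ annihilates polynomials of degree below $K_d$. By Lemma 5, we can fix $q$ arbitrarily close to $(1,\dots,1)$ with $\mu(1\prec2)\ne0$.

**Step 4: realization by equal-variance models.** Define

$$
\Sigma(x)=\Lambda(x)\big(I+h\sqrt q\sqrt q^{\,\top}\big)\Lambda(x),\qquad
\Lambda(x)=\operatorname{diag}\Big(\frac{1+hx_i}{1+hx_i+hq_i}\Big)^{1/2}.
$$

The principal minor of the middle matrix on $S$ is $1+h\sum_{i\in S}q_i$. Hence every Cholesky pivot of $\Sigma(x^\pi)$ in the order $\pi$ equals one.

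The edge weights are $h\sqrt{q_iq_k}+O(h^2)$ for $i\prec k$. They are balanced when $q$ is close to $(1,\dots,1)$ and $h$ is small. Moreover,

$$
L_{21}=h\sqrt{q_1q_2}\;1\{1\prec2\}+O(h^2).
$$

For complex $|x_i|\le1/(4h)$, the map $\Sigma(x)$ is holomorphic with first derivatives $O(h^2)$. Condition 2 of Lemma 3 therefore holds with

$$
\rho=c\min\{h^{-1},\ n^{-1/2}h^{-2}\}.
$$

Take $h=c_*n^{-1/4}T^{-1/(4K_d)}$ with $c_*\le1$. If $T\le n^{K_d}$, then $\rho\ge cT^{1/(2K_d)}/c_*$, so Lemma 3 applies for small $c_*$. In this range $h\asymp\psi_{K_d}$, which proves the first assertion.

**Step 5: the floor.** Fix any integer $K\ge2$, and let

$$
\mathcal X=\{(i,i^2),\,(i,0):1\le i\le2K\},\qquad\varphi(i,i^2)=i,\quad\varphi(i,0)=0 .
$$

Suppose a polynomial $P$ of degree below $K$ agreed with $\varphi$. Counting roots would give $P(x,x^2)=x$ and $P(x,0)=0$ identically, and the two derivatives at zero contradict each other. By linear duality, some $\mu$ annihilates all such polynomials and has $\mu(\varphi)\ne0$.

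Let

$$
\Sigma(x)=\begin{pmatrix}1+h^2(x_1^2-x_2)&hx_1\\ hx_1&1+h^2x_2\end{pmatrix}\oplus I_{d-2}.
$$

At $(i,i^2)$ this has the single edge $1\to2$, and at $(i,0)$ the single edge $2\to1$. In both cases $L_{21}=h\varphi$.

Here $\|E\|\le C(h\rho+h^2\rho^2)$, so we may take $\rho=c/(h\sqrt n)$. Lemma 3 then applies with $h=c_*n^{-1/2}T^{-1/(2K)}$. Choosing $2K\ge1/\beta$ proves the second assertion. ∎

### A.6 Proof of Proposition 1

Use the two priors on the family in Step 4 of A.5, with $T=1$ and $h=c_*n^{-1/4}$. For large $n$ we have $\rho=c/c_*^2$. The prior means of $L_{21}$ differ by at least $cc_*n^{-1/4}$.

The estimator has second moment $O(n^{-1/2})$ under $\mathbb P_-$. By (8) and the Cauchy–Schwarz inequality, its two means differ by at most $Cc_*^{2K_d}n^{-1/4}$. For small $c_*$, this is less than half the difference between the prior means. The remaining difference is at most twice the worst-case bias. ∎
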